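# Scale-free Protocol Design for Synchronization of Discrete-time Multi-agent Systems over Switching Networks: The Exact Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies scale-free state synchronization of identical discrete-time linear agents that measure only a weighted sum of relative outputs, without noise. The network is directed, switching and uniformly jointly rooted, and its nonzero weights lie between unknown positive bounds. The weights of each agent stay constant for at least $\tau$ steps between unknown switching instants. We allow deterministic nonlinear protocols with a common clock, agent labels and a localized information exchange of fixed dimension. In this class, the problem is solvable if and only if the agents are stabilizable and detectable, have no eigenvalue outside the closed unit disc, and $\tau\ge\nu$. Here $\nu$ is the observability index of the agent restricted to the span of its unit-circle eigenvectors. For $\tau\ge2\nu-1$, which covers all fixed graphs with a spanning tree, neither labels nor the information exchange are needed. The convergence rate we prove is subexponential.

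## 1 Introduction

Synchronization of multi-agent systems (MAS) is a basic task in formation control and sensor networks; see the survey [2]. A protocol is called *scale-free* if it is designed from the agent model alone and works for every number of agents and every admissible network. For non-introspective discrete-time agents, which have no absolute measurement of their own state, Nojavanzadeh, Liu, Saberi and Stoorvogel [1, Theorems 1 and 2] gave linear collaborative protocols of this kind. They assume stabilizable and detectable agents with eigenvalues in the closed unit disc, a fixed graph with a directed spanning tree, and weights normalized by the in-degrees. Later work on fixed graphs treats input saturation [3], and non-collaborative linear protocols with and without bounds on the in-degrees [4].

For switching networks, single integrators are covered by [5]. For higher-order agents on jointly connected directed graphs, the output feedback designs in [6] and [7] use an observer driven by the agent's own absolute output. Undirected graphs with relative state feedback are treated in [8] for marginally stable agents, and in [9] for agents whose instability is below a network-dependent bound. Reference [10] studies discrete-time agents under a uniform observability condition involving both the agent and the graph. It also discusses dwell time, and notes that switching in step with the free response can destroy observability.

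In this paper, we determine exactly when scale-free synchronization of non-introspective agents is possible over uniformly jointly rooted networks with bounded weights and dwell time $\tau$. For the protocol class of Problem 1 below, we prove the following.

- The conditions of [1] on the agents, together with $\tau\ge\nu$, are sufficient. The agents know nothing about the network size, the weight bounds, the connectivity window or the switching instants.
- These conditions are necessary, even for discontinuous protocols with unlimited memory.
- If $\tau\ge2\nu-1$, identical non-collaborative protocols suffice. On the fixed graphs of [1], this removes both the information exchange and the normalization.

Unlike those of [1], our protocols are nonlinear and time-varying, and we do not obtain exponential convergence. They establish solvability and are not tuned for speed.

Several ingredients come from earlier work. We use the rotating coordinates of [6], low-gain scaling as in [11], and a reduction to first-order consensus in the spirit of [7]. Alternating observation and actuation is the act-and-wait idea [12]; see [13] for a related sampled consensus design. Our update rule adapts the midpoint algorithm [14], and the trials in Protocol 2 recall dense search in adaptive control [15]. Theorem 4 is a deterministic network counterpart of the multiplicative-noise obstruction in [16].

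### Notations and definitions

We write $|\cdot|$ for the maximum norm, and $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$ for $\xi\in\mathbb R^N$. Intervals of time are sets of integers.

A weighted graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$, with $a_{ii}=0$. It has an edge from $j$ to $i$ if $a_{ij}>0$. Its Laplacian acts on a family of vectors $v=(v_1,\dots,v_N)$ by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. A graph is *rooted* if it contains a directed spanning tree.

In the proofs, $c,c_1,c_2,\dots$ and the constants in $O(\cdot)$ are positive. They may depend on the agent model, the network and the initial conditions, but not on time. The value of $c$ may change between occurrences.

## 2 Homogeneous MAS with Non-introspective Agents

Consider $N\ge2$ agents

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$.

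**Assumption 1.** *$(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue outside the closed unit disc.*

At time $k$ the network has weights $a_{ij}(k)$ and Laplacian $L(k)$. Agent $i$ receives

$$\zeta_i(k)=\sum_ja_{ij}(k)\big(y_i(k)-y_j(k)\big),\qquad \hat\zeta_i(k)=\sum_ja_{ij}(k)\big(\rho_i(k)-\rho_j(k)\big),\tag{2}$$

where $\rho_j\in\mathbb R^q$ is generated by the protocol of agent $j$. A protocol with $q=0$ is *non-collaborative*.

**Definition 1.** *For an integer $\tau\ge1$, the set $\mathbb G^N_\tau$ consists of the sequences of weighted graphs on $N$ nodes such that:*

1. *for some $0<\alpha\le\beta$, all weights belong to $\{0\}\cup[\alpha,\beta]$;*
2. *for some $T$, the union of any $T$ consecutive graphs is rooted;*
3. *for each $i$, the time axis is partitioned into dwell intervals of at least $\tau$ steps, possibly infinite, on which the row $(a_{i1}(k),\dots,a_{iN}(k))$ is constant.*

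The root may change with time, and different agents may switch at different instants. A fixed rooted graph belongs to $\mathbb G^N_\tau$ for every $\tau$. The set is closed under the normalization $a_{ij}\mapsto a_{ij}/(1+\sum_la_{il})$ used in [1].

**Problem 1.** *Given $(A,B,C)$ and $\tau$, the **scalable state synchronization problem with dwell time $\tau$** is to find an integer $q\ge0$ and, for each label $i=1,2,\dots$, a protocol*

$$\begin{cases}x_{i,c}(k+1)=\mathcal F_i\big(k,x_{i,c}(k),\zeta_i(k),\hat\zeta_i(k)\big),\\ u_i(k)=\mathcal U_i\big(k,x_{i,c}(k),\zeta_i(k),\hat\zeta_i(k)\big),\\ \rho_i(k)=\mathcal R_i\big(k,x_{i,c}(k),\zeta_i(k)\big)\in\mathbb R^q,\end{cases}\tag{3}$$

*such that $x_i(k)-x_j(k)\to0$ for all $i,j$, all $N$, all networks in $\mathbb G^N_\tau$ and all initial conditions. The maps and the state space of (3) are arbitrary.*

Let $\mathcal V\subseteq\mathbb R^n$ be spanned by the real and imaginary parts of the eigenvectors of $A$ whose eigenvalues have modulus one. Generalized eigenvectors are not included.

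**Definition 2.** *The index $\nu$ is the least positive integer such that $v\in\mathcal V$ and $Cv=CAv=\dots=CA^{\nu-1}v=0$ imply $v=0$.*

Detectability gives $\nu\le n$. For full-state coupling, $\nu=1$. For a detectable single-output agent with $\mathcal V\ne\{0\}$, $\nu$ is the number of distinct eigenvalues on the unit circle, regardless of their multiplicities.

Our main result is the following.

**Theorem 1.** *Problem 1 is solvable if and only if Assumption 1 holds and $\tau\ge\nu$.*

We prove sufficiency in this section and necessity in Section 3.

### Protocol Design

Let Assumption 1 hold. If $A$ is Schur stable, $u_i=0$ solves the problem, so we exclude this case. Write $\mathbb R^n=\mathcal X_c\oplus\mathcal X_s$ for the invariant subspaces of the eigenvalues on and inside the unit circle.

**Coordinates.** On $\mathcal X_c$, the real Jordan decomposition gives $A=Se^E$, where $S$ is semisimple, $E$ is nilpotent and $SE=ES$. The powers $S^k$, $k\in\mathbb Z$, are uniformly bounded, and $\ker E=\mathcal V$.

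Choose a real Jordan basis of $E$, and list first the $d=\dim\mathcal V$ vectors that lie in $\mathcal V$. In the resulting coordinates $(v,w)$,

$$E=\begin{pmatrix}0&E_1\\0&E_2\end{pmatrix}.$$

The pair $(E_1,E_2)$ is observable, because $E_2$ is nilpotent and $\ker E=\mathcal V$. Choose $H$ such that $F=E_2-HE_1$ is Hurwitz. If $E=0$, then $w$, $H$ and $F$ are absent.

Let $G(g)$ be the diagonal matrix that multiplies the $l$th vector of each Jordan chain by $g^{l-1}$, where the first vector is the one in $\mathcal V$. Then $G(g)^{-1}EG(g)=gE$.

Put $C_k=CS^k|_{\mathcal V}$. By Definition 2,

$$\mathcal O_k=\operatorname{col}(C_k,\dots,C_{k+\nu-1})=\mathcal O_0S^k|_{\mathcal V}$$

has a left inverse $\mathcal O_k^\dagger$ that is bounded uniformly in $k$.

By stabilizability, $\mathcal X_c$ lies in the reachable subspace. Hence there are linear maps $M_l:\mathcal X_c\to\mathbb R^m$ with

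$$\sum_{l=0}^{n-1}A^{n-1-l}BM_l\,\xi=\xi\qquad(\xi\in\mathcal X_c).$$

**Schedule.** For $r=1,2,\dots$, set $t_1=0$ and

$$h_r=6r^3+n,\quad t_{r+1}=t_r+h_r,\quad \varepsilon_r=r^{-1/4},\quad\gamma_r=r^{-1/2},\quad G_r=G(\gamma_r/h_r).$$

During $I_r=[t_r,t_{r+1}-n)$, all inputs are zero. For each $k$ in a set $J_r\subseteq I_r$, agent $i$ forms a *report* $(z_i(k),\varphi_i(k))\in\mathbb R^d\times[0,\infty)$. This is an estimate together with a claimed error bound. The agent combines its reports, component by component, into

$$\psi_i(r)=\max\Big\{0,\max_{k\in J_r}\big(z_i(k)-\varphi_i(k)\mathbf 1\big)\Big\}+\min\Big\{0,\min_{k\in J_r}\big(z_i(k)+\varphi_i(k)\mathbf 1\big)\Big\},\tag{4}$$

with $\psi_i(r)=0$ if $J_r$ is empty. It then applies

$$u_i(t_{r+1}-n+l)=-\varepsilon_rM_lS^{t_{r+1}}G_{r+1}\begin{pmatrix}I\\H\end{pmatrix}\psi_i(r),\qquad l=0,\dots,n-1.\tag{5}$$

Our two protocols differ only in how they form reports. Since (4) needs only a running maximum and minimum, both have finite dimension, independent of $N$.

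### 2.1 Non-collaborative protocol

The first protocol compares estimates from two windows that share one time instant.

> **Protocol 1: Scale-free non-collaborative protocol design**
>
> Let $J_r=\{k:[k-\nu+1,k+\nu-1]\subseteq I_r\}$ and
> $$\hat v_i(k)=\mathcal O_k^\dagger\operatorname{col}\big(\zeta_i(k),\dots,\zeta_i(k+\nu-1)\big).$$
> For $k\in J_r$, agent $i$ forms the report
> $$z_i(k)=\hat v_i(k),\qquad\varphi_i(k)=|\hat v_i(k)-\hat v_i(k-\nu+1)|,$$
> which is available at time $k+\nu-1$. It then applies (4) and (5).

**Theorem 2.** *Let Assumption 1 hold and $\tau\ge2\nu-1$. Then Protocol 1, which is the same for all agents, solves Problem 1. Moreover, $x_i(k)-x_j(k)$ and $u_i(k)$ are $O(e^{-ck^{1/8}})$.*

To obtain this result, we need two lemmas. The first is a small-step version of a standard consensus estimate [5, 14].

**Lemma 1.** *Let $L_r$, $r\ge r_0$, be Laplacians with weights at most $2\beta$, such that for each $r$ the edges of weight at least $\alpha$ form a rooted graph. Suppose $2N\beta\varepsilon_{r_0}\le1/2$, and put $D_r=I-\varepsilon_rL_r$. Then, for $r'\ge r\ge r_0$,*

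$$\operatorname{osc}(D_{r'-1}\cdots D_r\xi)\le c\exp\Big(-c_1\sum_{s=r}^{r'-1}\varepsilon_s\Big)\operatorname{osc}\xi .$$

*Proof of Lemma 1.* Each $D_s$ is row stochastic, so it does not increase $\operatorname{osc}$. Its diagonal entries are at least $e^{-4N\beta\varepsilon_s}$.

Divide the indices from $r$ onward into consecutive blocks with $1\le\sum\varepsilon_s\le2$. The product over a block has diagonal entries at least $\kappa_0=e^{-8N\beta}$. Its off-diagonal $(i,j)$ entry is at least $\kappa_0\sum_s\varepsilon_sa^{(s)}_{ij}$, where $a^{(s)}_{ij}$ are the weights of $L_s$.

There are at most $N^N$ directed spanning trees. So one of them has all its weights at least $\alpha$ for a set of indices with $\sum\varepsilon_s\ge N^{-N}$. The block product therefore has entries at least $\kappa=\kappa_0\min\{1,\alpha N^{-N}\}$ on its diagonal and on this tree.

Fix two nodes. Going backward through the blocks, follow the two sets of nodes that reach them through entries at least $\kappa$. While these sets are disjoint, one of them misses the root of the next tree and therefore grows. They thus intersect after $N-1$ blocks.

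Hence any two rows of a product of $N-1$ blocks have a common column with entries at least $\kappa^{N-1}$. Such a product contracts $\operatorname{osc}$ by the factor $1-\kappa^{N-1}$, and the estimate follows. ∎

For the second lemma, consider a closed-loop trajectory under (4) and (5). Write the $\mathcal X_c$ component of $x_i(t_r)$ as

$$S^{t_r}G_r\chi_i(r),\qquad\chi_i(r)=\begin{pmatrix}v_i(r)\\w_i(r)\end{pmatrix},$$

and put $Q_r=\max_{i,j}|\chi_i(r)-\chi_j(r)|$.

The net effect of the $n$ inputs (5) lies in $\mathcal X_c$. Thus, on every $I_r$, the $\mathcal X_s$ component equals its free response from time zero. It is $O(\lambda^r)$ for some $\lambda\in[1/2,1)$.

For $k\in I_r$, the $\mathcal X_c$ component is

$$S^kG_re^{(k-t_r)\gamma_rE/h_r}\chi_i(r).\tag{6}$$

The exponential is $I+O(\gamma_r)$, and $G_r=\operatorname{diag}\{I,0\}+O(\gamma_r)$. Therefore

$$\zeta_i(k)=C_k\big(L(k)v(r)\big)_i+O(\delta_r),\qquad\delta_r:=\gamma_rQ_r+\lambda^r,\qquad k\in I_r.\tag{7}$$

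**Lemma 2.** *Suppose there is a nonnegative sequence $\sigma_r\to0$ such that the following hold for all large $r$.*

*(a) For all $i$ and all $k\in J_r$,*
$$|z_i(k)-(L(k)v(r))_i|\le\varphi_i(k)+c\,\delta_r.$$

*(b) If $Q_r\le2^r$, there are $T$ consecutive times with the following property. For each of these times $k$ and each $i$, there is $k'\in J_r$ such that the $i$th rows of $L(k)$ and $L(k')$ agree and*
$$\varphi_i(k')\le\bar\varphi_r:=\sigma_rQ_r+r\lambda^r.$$

*Then $x_i(k)-x_j(k)$ and $u_i(k)$ are $O(e^{-ck^{1/8}})$.*

*Proof of Lemma 2.* Throughout, $r$ is large. Let $v^l,\psi^l\in\mathbb R^N$ collect the $l$th components of the $v_i$ and the $\psi_i$.

*Step 1: the rule (4) acts like a Laplacian.* Fix $i$ and $l$. Put

$$b_k=(L(k)v^l(r))_i,\qquad b^+=\max\{0,\max_{k\in J_r}b_k\},\qquad b^-=\min\{0,\min_{k\in J_r}b_k\}.$$

Let $P^+$ and $P^-$ be the $l$th components of the two terms in (4). By (a),

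$$0\le P^+\le b^++c\delta_r,\qquad b^--c\delta_r\le P^-\le0.$$

Thus $P^++P^-$ is within $c\delta_r$ of $[b^-,b^+]$. Every number in that interval equals $\vartheta b_k$ for some $\vartheta\in[0,1]$ and $k\in J_r$. Making this choice row by row gives a Laplacian $\tilde L^l_r$, with weights at most $\beta$, such that

$$\psi^l(r)=\tilde L^l_rv^l(r)+O(\delta_r).\tag{8}$$

In particular, $\psi_i(r)=O(Q_r+\lambda^r)$.

Now suppose $Q_r\le2^r$. Choose a spanning tree in the union of the $T$ graphs in (b). For each node $i$ other than the root, (b) gives $k'\in J_r$ at which the edge from its parent is present and $\varphi_i(k')\le\bar\varphi_r$. By (a),

$$P^+\ge\max\{0,b_{k'}\}-2\bar\varphi_r-c\delta_r,\qquad P^-\le\min\{0,b_{k'}\}+2\bar\varphi_r+c\delta_r.$$

Together with the preceding bounds, this shows that $P^++P^--b_{k'}$ is within $2\bar\varphi_r+2c\delta_r$ of $[b^-,b^+]$. Up to this error, $P^++P^-=b_{k'}+\vartheta b_k$. Using the row from (8) for the root, we obtain

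$$\psi^l(r)=L^l_rv^l(r)+O(\delta_r+\bar\varphi_r),\tag{9}$$

where $L^l_r$ satisfies the weight conditions of Lemma 1. These conditions do not involve the number of reports.

*Step 2: the sampled dynamics.* By (5),

$$\chi_i(r+1)=G_{r+1}^{-1}G_re^{\gamma_rE}\chi_i(r)-\varepsilon_r\begin{pmatrix}I\\H\end{pmatrix}\psi_i(r),$$

and $G_{r+1}^{-1}G_re^{\gamma_rE}=I+\gamma_rE+O(1/r)$. With $\eta_i=w_i-Hv_i$, this becomes

$$\begin{aligned}v_i(r+1)&=v_i(r)-\varepsilon_r\psi_i(r)+R_r\chi_i(r),\\ \eta_i(r+1)&=(I+\gamma_rF)\eta_i(r)+\gamma_rFHv_i(r)+R'_r\chi_i(r).\end{aligned}\tag{10}$$

The matrices $R_r=O(\gamma_r)$ and $R'_r=O(1/r)$ do not depend on $i$.

*Step 3: condition (b) eventually applies.* Put

$$Q'_r=\max_{i,j}|v_i(r)-v_j(r)|+\max_{i,j}|\eta_i(r)-\eta_j(r)|.$$

This is equivalent to $Q_r$ up to constant factors. Since $I-\varepsilon_r\tilde L^l_r$ is row stochastic, (8) and (10) give

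$$Q'_{r+1}\le(1+c\gamma_r)Q'_r+c\lambda^r.$$

Hence $Q_r=O(e^{c\sqrt r})$. So $Q_r\le2^r$, and (9) holds, for all large $r$.

*Step 4: contraction.* Along the given trajectory, put $D^l_r=I-\varepsilon_rL^l_r$ and define

$$|\xi|_{r,l}=\sup_{r'\ge r}\ \exp\Big(c_1\sum_{s=r}^{r'-1}\varepsilon_s\Big)\operatorname{osc}(D^l_{r'-1}\cdots D^l_r\xi).$$

By Lemma 1, these seminorms are uniformly equivalent to $\operatorname{osc}$. By their definition, $|D^l_r\xi|_{r+1,l}\le e^{-c_1\varepsilon_r}|\xi|_{r,l}$.

Since $F$ is Hurwitz, there is a quadratic Lyapunov norm in which $\|I+\gamma F\|\le1-c\gamma$ for small $\gamma>0$. Using this norm, put

$$X_r=\max_l|v^l(r)|_{r,l},\qquad Y_r=\max_{i,j}\|\eta_i(r)-\eta_j(r)\|.$$

Since $\gamma_r=o(\varepsilon_r)$ and $1/r=o(\gamma_r)$, equations (9) and (10) give

$$\begin{aligned}X_{r+1}&\le(1-c_2\varepsilon_r)X_r+o(\varepsilon_r)(X_r+Y_r)+c\,r\lambda^r,\\ Y_{r+1}&\le(1-c_2\gamma_r)Y_r+c_3\gamma_rX_r.\end{aligned}$$

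Therefore $Z_r=\max\{(2c_3/c_2)X_r,\,Y_r\}$ satisfies

$$Z_{r+1}\le(1-c_2\gamma_r/2)Z_r+c\,r\lambda^r.$$

It follows that $Z_r$, and hence $Q_r$, is $O(e^{-c\sqrt r})$.

By (5), (6) and (8), the inputs and the state differences are $O(Q_r+\lambda^r)$ throughout $[t_r,t_{r+1})$. Since $t_{r+1}=O(r^4)$, the lemma follows. ∎

*Proof of Theorem 2.* If row $i$ is constant on $[k,k+\nu-1]\subseteq I_r$, then (7) gives

$$\hat v_i(k)=(L(k)v(r))_i+O(\delta_r).$$

Let $k\in J_r$. The dwell interval of agent $i$ that contains $k$ has at least $2\nu-1$ steps. It therefore contains $[k-\nu+1,k]$ or $[k,k+\nu-1]$. So at least one of $\hat v_i(k-\nu+1)$ and $\hat v_i(k)$ is within $O(\delta_r)$ of $(L(k)v(r))_i$. This proves (a).

For large $r$, choose $T$ consecutive times in $I_r$ at distance at least $2\nu$ from its ends. Each such time lies in an interval of $2\nu-1$ steps on which row $i$ is constant. At the center $k'$ of that interval both estimates are accurate, so $\varphi_i(k')=O(\delta_r)$. This proves (b) with $\sigma_r=c\gamma_r$, and Lemma 2 applies. ∎

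### 2.2 Collaborative protocol

For $\nu\le\tau<2\nu-1$, both windows in Protocol 1 may straddle a switch. Instead, the agents now try out guesses of their relative states. They spread the resulting mismatch through the network and use it to bound the error of each guess.

> **Protocol 2: Scale-free collaborative protocol design**
>
> *Step 1.* Put $W_r=\lceil(\ln(r+1))^{1/3}\rceil$ and $K_r=2^{W_r^2}$. Starting at $t_r$, run one *trial* of $2W_r$ steps for each pair
> $$(s,\mu)\in\{-r,\dots,r\}\times\{0,\dots,r-1\},$$
> in lexicographic order. The trials fit in $I_r$ because $W_r\le r$. Outside the trials, set $\rho_i=0$.
>
> *Step 2.* In trial $(s,\mu)$, agent $i$ uses the guess $\theta_i\in\mathbb R^d$ with components
> $$\theta_{i,l}=2^s\big(2\mu_{(i-1)d+l}\,K_r^{-2}-1\big),\qquad l=1,\dots,d.$$
> Here $\mu_j$ is the $j$th least significant digit of $\mu$ in base $K_r^2$, with leading zeros as needed.
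>
> *Step 3.* Agent $i$ sends $\rho_i(k)=(\theta_i,f_i(k))\in\mathbb R^{d+1}$, and splits $\hat\zeta_i=(\hat\zeta_i^\theta,\hat\zeta_i^f)$ accordingly. The scalar $f_i$ starts each trial at zero and obeys
> $$f_i(k+1)=f_i(k)+|\hat\zeta_i^f(k)|+|\zeta_i(k)-C_k\hat\zeta_i^\theta(k)|.\tag{11}$$
>
> *Step 4.* The set $J_r$ consists of the last $W_r$ times of every trial. The reports are
> $$z_i(k)=\hat\zeta_i^\theta(k),\qquad\varphi_i(k)=K_rf_i(k+1),$$
> where $f_i(k+1)$ is taken before any reset. Agent $i$ then applies (4) and (5).

**Theorem 3.** *Let Assumption 1 hold and $\tau\ge\nu$. Then Protocol 2 solves Problem 1 with $q=d+1$. Moreover, $x_i(k)-x_j(k)$ and $u_i(k)$ are $O(e^{-ck^{1/8}})$.*

*Proof of Theorem 3.* We verify the conditions of Lemma 2. For every constant $c\ge1$,

$$W_r\to\infty,\qquad c^{W_r}/K_r\to0,\qquad c^{W_r}K_r=r^{o(1)}.\tag{12}$$

Within a trial, put $e_i=v_i(r)-\theta_i$. By (7), the mismatch in (11) is

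$$\pi_i(k):=\zeta_i(k)-C_k\hat\zeta^\theta_i(k)=C_k(L(k)e)_i+O(\delta_r).\tag{13}$$

*Condition (a).* Fix $i$ and $k\in J_r$, in a trial that starts at $k_0$. Put $\mathcal S(k+1)=\{i\}$. For $t=k,k-1,\dots,k_0$, define

$$\mathcal S(t)=\mathcal S(t+1)\cup\{j:a_{lj}(t)>0\text{ for some }l\in\mathcal S(t+1)\}.$$

Each $f_j$ is nonnegative and nondecreasing during the trial. If $a_{lj}(t)>0$, then

$$\alpha f_j(t)\le\sum_{j'}a_{lj'}(t)f_{j'}(t)\le N\beta f_l(t)+|\hat\zeta^f_l(t)|\le(1+N\beta)f_l(t+1).$$

With $\kappa=(1+N\beta)/\alpha\ge1$, induction gives

$$f_j(t)\le\bar f:=\kappa^{2W_r}f_i(k+1)\qquad\text{for }j\in\mathcal S(t).$$

The sets $\mathcal S(t)$ change at most $N-1$ times. Once $W_r\ge N(T+2\nu)$, there is therefore an interval $\tilde I\subseteq[k_0,k]$ of $T+2\nu$ steps on which $\mathcal S(t)=\mathcal S(t+1)=:\mathcal S$. This set has three properties:

- it contains $i$ and all in-neighbors of $i$ at time $k$;
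- no edge enters it during $\tilde I$;
- $|\pi_j(t)|\le f_j(t+1)\le\bar f$ for $j\in\mathcal S$ and $t\in\tilde I$.

Let $t$ be one of the middle $T$ times of $\tilde I$, and let $j\in\mathcal S$. Since $\tau\ge\nu$, row $j$ is constant on some interval $[t',t'+\nu-1]\subseteq\tilde I$ that contains $t$. Applying $\mathcal O_{t'}^\dagger$ to (13) on that interval gives

$$|(L(t)e)_j|\le\Delta:=c(\bar f+\delta_r).\tag{14}$$

The agents do not need to know $t'$.

Choose a spanning tree, with root $o$, in the union of the middle $T$ graphs. Since no edge enters $\mathcal S$, it contains the tree path from $o$ to each of its nodes.

Fix a component $l$, and put $g_j=\max_{j'\in\mathcal S}e_{j',l}-e_{j,l}\ge0$ for $j\in\mathcal S$. Let $j\in\mathcal S\setminus\{o\}$ have parent $j^*$, and apply (14) at a time when the edge from $j^*$ is present. All in-neighbors of $j$ then lie in $\mathcal S$, so

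$$\alpha g_{j^*}\le N\beta g_j+\Delta.$$

Following the tree from a node with $g_j=0$ back to the root gives $g_o\le c\Delta$. The same argument applies to the minimum. Hence $|e_j-e_o|\le c\Delta$ for all $j\in\mathcal S$.

By the first property of $\mathcal S$,

$$|z_i(k)-(L(k)v(r))_i|=|(L(k)e)_i|\le c\kappa^{2W_r}f_i(k+1)+c\delta_r.$$

By (12), $c\kappa^{2W_r}\le K_r$ for large $r$. This proves (a).

*Condition (b).* Suppose $Q_r\le2^r$. Let $s$ be the least integer in $[-r,r]$ with $2^s\ge Q_r$, so that $2^s\le2Q_r+2^{-r}$.

For large $r$, (12) gives $K_r^{2Nd}\le r$. Every pattern of the first $Nd$ digits then occurs among $\mu=0,\dots,r-1$. So in some trial $(s,\mu)$,

$$|\theta_i-(v_i(r)-v_1(r))|\le2^{s+1}K_r^{-2}\qquad\text{for all }i.$$

In this trial $|e_i-e_j|\le2^{s+2}K_r^{-2}$. Since $\lambda\ge1/2$, (13) gives

$$|\pi_i(k)|\le c\big((K_r^{-2}+\gamma_r)Q_r+\lambda^r\big).$$

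By (11),

$$\max_if_i(k+1)\le(1+N\beta)\max_if_i(k)+\max_i|\pi_i(k)|.$$

All reports in this trial therefore satisfy

$$\varphi_i(k)\le c^{W_r}\big(K_r^{-1}+K_r\gamma_r\big)Q_r+c^{W_r}K_r\lambda^r.$$

By (12), the coefficient of $Q_r$ tends to zero, and the last term is at most $r\lambda^r$ for large $r$. The trial contains $W_r\ge T$ consecutive reporting times, so (b) holds with $k'=k$. Lemma 2 completes the proof. ∎

**Remark 1.** We do not know whether labels and the information exchange can be avoided for $\nu\le\tau<2\nu-1$. They can be avoided if each agent is told its own dwell intervals. In Protocol 1, set $\varphi_i(k)=0$ when $[k,k+\nu-1]$ lies in one dwell interval, and discard all other reports. The proof of Theorem 2 then works for $\tau\ge\nu$.

## 3 Necessity of the Solvability Conditions

In this section the protocol (3) is arbitrary, its initial states are fixed, and $\|\cdot\|$ is the Euclidean norm or its induced norm.

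Both counterexamples are built from *events*. During an event, which lasts $\tau$ steps, one agent $i$ has constant weights

$$a_{ij}=\frac{1+\omega_j}{2N},\qquad|\omega_j|\le\tfrac12,\qquad j\ne i,\tag{15}$$

and all other weights are zero. Between events all weights are zero. The agents take turns cyclically.

If the events start at time $0$ or at a time at least $\tau$, and consecutive starts are between $2\tau$ and some fixed number of steps apart, then the network belongs to $\mathbb G^N_\tau$. Its row sums are below one, so it also has the normalized form used in [1].

### 3.1 Eigenvalues outside the unit disc

**Theorem 4.** *If $A$ has an eigenvalue $\lambda_0$ with $|\lambda_0|>1$, then Problem 1 is unsolvable for every $\tau$.*

*Proof of Theorem 4.* There is a real invariant subspace, of dimension $n_0\le2$, on which $A$ is $|\lambda_0|$ times an orthogonal matrix in a suitable basis. We take the initial states $\xi_j$ in this subspace and collect their coordinates in $\Xi=(\xi_1,\dots,\xi_N)\in\mathbb R^{n_0\times N}$. Write

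$$x_j(k)=A^k\xi_j+x^f_j(k),$$

where $x_j^f$ is the forced response.

Set $N=\tau(n+q)+6$ and $\varrho=1/(16N)$. Choose an integer $T_0\ge2\tau$ with $|\lambda_0|^{T_0}\varrho>1$. Event $r=0,1,\dots$ starts at time $rT_0$.

We construct nested closed balls $\mathcal B_r$, with centers $\Xi_r$ and radii $\varrho^r$. For each $\Xi\in\mathcal B_r$ we also choose weights for the first $r$ events, such that all signals $\zeta_j,\hat\zeta_j$ before time $rT_0$ are independent of $\Xi$. Start with $\Xi_0=0$.

Suppose this has been done for $r$, and let $i$ be the agent of event $r$. The other agents receive zero during this event. Their forced responses and messages during the event therefore depend on neither $\Xi\in\mathcal B_r$ nor the weights of the event.

Consider the vectors $\omega\in\mathbb R^N$ such that

$$\omega_i=0,\quad\sum_j\omega_j=0,\quad\Xi_r\omega=0,\quad\sum_{j\ne i}\omega_jx_j^f(k)=0,\quad\sum_{j\ne i}\omega_j\rho_j(k)=0\tag{16}$$

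at all $\tau$ times $k$ of the event. These are at most $4+\tau(n+q)=N-2$ linear equations. Hence there is $Z\in\mathbb R^{N\times n_0}$ with orthonormal columns satisfying (16). Put

$$\Xi_{r+1}=\Xi_r+\tfrac12\varrho^rZ^{\mathsf T}.$$

Then $\mathcal B_{r+1}\subseteq\mathcal B_r$. For $\Xi=\Xi_{r+1}+\Delta\in\mathcal B_{r+1}$, the matrix $\Xi Z=\frac12\varrho^rI+\Delta Z$ has smallest singular value at least $\varrho^r/4$.

For this $\Xi$, keep the earlier weights and use (15) with

$$\omega=Z(\Xi Z)^{-1}\sum_j(\Delta_i-\Delta_j),$$

where $\Delta_j$ are the columns of $\Delta$. This vector satisfies (16), and $\|\omega\|\le8N\varrho=1/2$. Moreover,

$$\sum_j(1+\omega_j)(\xi_i-\xi_j)=\sum_j(\xi_i-\xi_j)-\Xi\omega=\sum_j(\bar\xi_i-\bar\xi_j),$$

where $\bar\xi_j$ are the columns of $\Xi_{r+1}$. Using (16), during the event we have

$$\begin{aligned}2N\zeta_i(k)&=CA^k\sum_j(\bar\xi_i-\bar\xi_j)+C\sum_j\big(x_i^f(k)-x_j^f(k)\big),\\ 2N\hat\zeta_i(k)&=\sum_j\big(\rho_i(k)-\rho_j(k)\big).\end{aligned}$$

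By induction on $k$ in (3), these signals are independent of $\Xi\in\mathcal B_{r+1}$. All received signals then vanish until the next event. This completes the construction.

Take $\Xi\in\bigcap_r\mathcal B_r$, together with its sequence of weights. Let $z$ be the first column of the matrix $Z$ at stage $r$. By (16),

$$\Big\|\sum_jz_j\big(x_j(rT_0)-x_1(rT_0)\big)\Big\|=\|A^{rT_0}\Xi z\|\ge\tfrac14\big(|\lambda_0|^{T_0}\varrho\big)^r,\tag{17}$$

with norms taken in the chosen coordinates. Since $\|z\|=1$, the state differences are unbounded. ∎

**Remark 2.** The bound (17) also holds for $|\lambda_0|=1$, with $T_0$ arbitrarily large. So if $A$ has an eigenvalue on the unit circle, no protocol (3) guarantees an exponential rate that is independent of the network.

### 3.2 Dwell time below the index

**Theorem 5.** *If $\tau<\nu$, there is a network in $\mathbb G^N_\tau$, with $N\le2\dim\mathcal V$, on which no protocol (3) achieves state synchronization for all initial conditions. This holds even if the protocol is designed for that network.*

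*Proof of Theorem 5.* Let $S=A|_{\mathcal V}$. Choose $v\in\mathcal V\setminus\{0\}$ with $CS^lv=0$ for $0\le l<\tau$. The cyclic subspace $\mathcal V'$ generated by $v$ has a basis $v,S^{-1}v,\dots,S^{-(d'-1)}v$.

Take $N=2d'$. Let $\xi_1,\dots,\xi_N$ be these basis vectors and their negatives, and write $\xi_i=s_iS^{-l_i}v$ with $s_i=\pm1$. Since $\sum_j\xi_j=0$,

$$\sum_j(\xi_i-\xi_j)=N\xi_i.$$

For fixed $i$, the vectors $\xi_i-\xi_j$ span $\mathcal V'$. Hence, whenever $S^{-t}v$ is sufficiently close to $S^{-l_i}v$, there are numbers $|\omega_j|\le1/2$ with

$$\sum_{j\ne i}(1+\omega_j)(\xi_i-\xi_j)=Ns_iS^{-t}v.\tag{18}$$

The sequence $t\mapsto S^{-t}v$ is a trigonometric polynomial, hence almost periodic. So the times $t$ at which (18) can be solved have bounded gaps. We can therefore schedule events as described above, starting each event of agent $i$ at such a time $t$, with the weights from (18).

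Along the free trajectory $x_j(k)=S^k\xi_j$, the agent of the event measures

$$\zeta_i(k)=\tfrac12s_iCS^{k-t}v=0,\qquad t\le k<t+\tau.$$

All other measurements are zero as well.

By superposition and induction on $k$, the initial states $x_j(0)=0$ and $x_j(0)=\xi_j$ produce the same measurements, messages and inputs. For $i\ne j$, the two resulting values of $x_i(k)-x_j(k)$ differ by $S^k(\xi_i-\xi_j)$, which does not tend to zero. So at least one of the two trajectories fails to synchronize. ∎

*Proof of Theorem 1.* Sufficiency follows from Theorem 3.

If $(A,B)$ is not stabilizable, some nondecaying mode of $x_1-x_2$ is unaffected by the inputs. If $(C,A)$ is not detectable, adding a nondecaying unobservable mode to $x_1(0)$ changes no measurement. In either case synchronization fails for some initial condition. The remaining two conditions are necessary by Theorems 4 and 5. ∎

## 4 Example

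Consider the agent from the example in [1], with the rounded entry $0.866$ replaced by $\sqrt3/2$:

$$A=\begin{pmatrix}1/2&1&1\\0&\sqrt3/2&-1/2\\0&1/2&\sqrt3/2\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0\end{pmatrix}.$$

Assumption 1 holds. The unit-circle eigenvalues are $e^{\pm\mathrm i\pi/6}$, so $\nu=2$.

- *Case I: $\tau\ge3$.* Protocol 1 synchronizes any number of agents, without information exchange.
- *Case II: $\tau=2$.* Protocol 2 synchronizes any number of agents, with $\rho_i\in\mathbb R^3$.
- *Case III: $\tau=1$.* No protocol solves Problem 1.

Case III has an explicit witness. Take three agents with free outputs $y_j(k)=\cos(\pi k/6-2\pi j/3)$. At times $k\equiv4j+3\pmod{12}$, let agent $j$ have weight $1/3$ on each of the other two, and let all remaining weights be zero. At these times $y_j=0$ and the other outputs are $\pm\sqrt3/2$. Thus every measurement vanishes along this unsynchronized trajectory, although the union of the graphs over each period is complete.
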